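# A DICHOTOMY FOR CYCLIC STAFFING WITH FIXED SHIFT PATTERNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that an employer offers a fixed finite menu of shift patterns, which may contain breaks, and that a shift may begin in any period of a cyclic schedule. The input consists of the number of periods, the demands (written in binary), and a cost for each pattern and starting period. We determine, for every menu, the complexity of meeting the demands at least cost. The problem can be solved in polynomial time if the patterns are arithmetic progressions with a common step, or if no pattern has more than two working periods. For every other menu it is NP-hard, even when the costs are positive integers bounded by a constant. In particular, unless P = NP, the only single patterns that can be scheduled efficiently are the uninterrupted shifts of Bartholdi, Orlin and Ratliff and their dilations. The proof shows that every other menu can be made to multiply $2\times2$ integer matrices. The hardness depends on large demands: every fixed menu has a pseudopolynomial algorithm and a fully polynomial approximation scheme.

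## 1. Introduction

A basic problem of workforce planning is to choose how many persons begin work in each period of a cycle, so that every period receives its demand at least total cost. See Baker [2] for a survey. Bartholdi, Orlin and Ratliff [4] solved this problem in polynomial time when everyone works $k$ consecutive periods. Their method extends the network formulation that Veinott and Wagner [12] gave for schedules that are not cyclic.

Real shifts often contain breaks. If each person works for two periods, rests for one, and works for one more, the integer program is

$$
\begin{aligned}
\text{Minimize}\quad & \textstyle\sum_j c_jx_j\\
\text{Subject to}\quad & x_i+x_{i-1}+x_{i-3}\ge d_i \qquad (i \bmod m) \qquad\qquad (1.1)\\
& x\ge 0 \text{ and integer.}
\end{aligned}
$$

Its rows do not have circular ones, so the method of [4] does not apply. We ask which patterns, and which combinations of patterns, can be handled efficiently by any method.

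Bartholdi [3] proved that cyclic staffing with intermittent availability is NP-complete. Hochbaum and Levin [8] proved NP-hardness for shifts with two blocks, and related arbitrary uninterrupted shifts to exact matching. In those results the shifts are part of the input. Integer programming is also known to be NP-hard for small coefficients and bounded treewidth [5], but there the reduction is free to design the matrix. In (1.1) there is only one matrix of each order.

We show that (1.1) is NP-hard, and more generally we classify all fixed menus, in the spirit of Schaefer's theorem on satisfiability [10]. A menu leads to network flows, or it leads to matching, or it gives an NP-hard problem. As in [4], the cost of a shift may depend on when it begins. We do not classify the special case of equal costs.

Section 2 states the theorem and treats the solvable cases. Section 3 derives hardness from the existence of two short arrangements of shifts, called loops. Section 4 constructs these loops for every remaining menu, and Section 5 gives applications.

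## 2. The Integer Program and Its Solvable Cases

A *pattern* is a finite set $S$ of nonnegative integers that contains $0$. Its *span* is $\max S$. A pattern $\{0,g,\dots,(k-1)g\}$ is a *progression* with *step* $g$; the pattern $\{0\}$ is a progression with every step. A *menu* $\mathcal M$ is a nonempty finite set of patterns. A *shift* is a translate $j+S$ with $S\in\mathcal M$.

An instance of $\mathrm{CS}(\mathcal M)$ has $m$ periods, where $m$ exceeds every span and shifts are read modulo $m$. It gives nonnegative integer demands $d_i$ and costs $c_C$ in binary. The problem is

$$
\begin{aligned}
\text{Minimize}\quad & \textstyle\sum_C c_Cx_C\\
\text{Subject to}\quad & \textstyle\sum_{C\ni i}x_C\ge d_i \qquad (i=0,\dots,m-1) \qquad\qquad (2.1)\\
& x\ge 0 \text{ and integer.}
\end{aligned}
$$

**Theorem 2.1.** *Let $\mathcal M$ be a fixed menu whose largest pattern has $w$ elements. Then $\mathrm{CS}(\mathcal M)$ can be solved in polynomial time if*

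*i) all patterns are progressions with a common step, or*

*ii) $w\le 2$.*

*Otherwise it is NP-complete to decide whether the optimal cost is at most a given number, even if all costs lie in $\{1,\dots,w+1\}$.*

We call a menu *hard* if it satisfies neither i) nor ii). Membership in NP is clear, since no variable need exceed $D=\max_i d_i$.

### The Solvable Cases

The positive half of the theorem follows from known results.

**Proposition 2.2.** *Under i) or ii), $\mathrm{CS}(\mathcal M)$ can be solved in polynomial time.*

*Proof.* Under ii), every column of (2.1) has at most two ones. By a theorem of Edmonds and Johnson, an integer program can be solved in polynomial time if the absolute values in each column of its integer matrix sum to at most two [11, Chapter 36].

Under i), let $g$ be the step, and order the periods first by residue modulo $g$ and then by size. Every shift that does not wrap around the end of the cycle has consecutive ones in this order. These shifts therefore form a totally unimodular matrix.

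The number of remaining shifts is bounded in terms of $\mathcal M$. Require only their variables to be integral, and solve the resulting mixed integer program by Lenstra's algorithm, which is polynomial for a fixed number of integer variables [9]. With those variables fixed at their optimal values, the remaining linear program has an integral optimum. ∎

The last argument is the use of distinguished variables from [4], in the general form of [1]. The next observation, a standard dynamic program, shows how much hardness is possible.

**Proposition 2.3.** *For every fixed menu, (2.1) can be solved in time polynomial in $D$ and the input length. It can be approximated within a factor $1+\epsilon$ in time polynomial in $1/\epsilon$ and the input length.*

*Proof.* Let $\ell$ be the largest span, and suppose each variable is confined to a list of $N$ values. Guess the variables for the first $\ell$ starting periods. Then sweep around the cycle, remembering the variables for the latest $\ell$ starting periods. This takes $mN^{O(1)}$ operations.

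For an exact solution use the list $0,\dots,D$. For an approximate one use $0$ and the numbers $\lfloor(1+\epsilon)^i\rfloor$, up to the first that is at least $D$. Rounding an optimal solution up to this list preserves feasibility and multiplies its cost by at most $1+\epsilon$. ∎

## 3. Staffing Problems That Multiply Matrices

In this section and the next, the periods are the integers. They will be placed on a long cycle at the end.

### Runs

Place two markers on distinct periods. A *move* advances one marker to a later period, and names a shift that contains both its old and its new period. The move is *legal* if

- (R1) the shift contains no period vacated at an earlier move, and
- (R2) the new period has never been occupied and lies in no shift named at an earlier move.

A *run* is a finite sequence of legal moves. Let $R$ be the set of periods occupied during the run. The shift named at a move meets $R$ only in the old period, the new period, and possibly the period of the stationary marker. Put $\varepsilon=1$ if it contains the stationary marker, and $\varepsilon=0$ otherwise.

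Each $i\in R$ receives a *value* $g_i\in\mathbb Z^2$, written as a row vector. The two initial periods receive $(1,0)$ and $(0,1)$, in order. If the moving marker has value $x$ and the stationary marker has value $y$, then the new period receives

$$-x-\varepsilon y. \qquad\qquad (3.1)$$

Thus the values in each named shift sum to zero.

**Lemma 3.1.** *A vector $z\in\mathbb Z^R$ is an integer combination of the incidence vectors of the named shifts, restricted to $R$, if and only if $\sum_i z_ig_i=0$. In that case the coefficients can be taken to have absolute value at most $2^{|R|}\|z\|_1$.*

*Proof.* Necessity follows from (3.1). For sufficiency, take the moves in reverse order. At each one, subtract the multiple of its shift that clears the entry at its new period. By (R2) no cleared entry is disturbed. Each subtraction preserves $\sum z_ig_i$ and at most doubles $\|z\|_1$. At the end only the two initial entries remain, and they are the coordinates of $\sum z_ig_i=0$. ∎

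### Loops

Choose a pattern $L\in\mathcal M$ with span $\ell$. Runs will use only patterns of span at most $\ell$. Let the *rear* marker be at $p$ and the *front* marker at $q$, where $p<q<p+\ell$. The *gap* is $q-p$. The position is *settled* if

- every vacated period is at most $q-\ell$, and
- every shift named so far, except possibly $q-\ell+L$, lies in $(-\infty,p]$.

An initial position with gap less than $\ell$ is settled.

A *loop at gap $\theta$* is a sequence of moves, specified relative to $p$, that is legal from every settled position with gap $\theta$ and ends in another such position. By (3.1) it acts linearly on the pair $(x,y)$ of rear and front values. Loops at the same gap may be performed one after another.

We need the maps $\beta(x,y)=(y,-x-y)$ and $\beta'(x,y)=(y-x,-x)$. Their matrices are

$$
\beta=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\qquad
\beta'=\begin{bmatrix}-1&1\\-1&0\end{bmatrix}.
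$$

Both have order three. Hence loops for $\beta$ and $\beta'$ also provide loops for their inverses, although the markers only move forward.

**Example 3.1.** Let $L=\{0,2,3\}$, the mirror image of the pattern in (1.1). Start at periods $0$ and $1$, and name the shifts beginning at $0,1,2,4,5,6$. Figure 3.1 shows the values. This is a loop at gap $1$ for $\beta^2$.

| Period | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| Value | $x$ | $y$ | $-x$ | | $-y$ | $x+y$ | $y$ | | $-x-y$ | $x$ |

Figure 3.1. A loop. Periods 3 and 7 are never occupied.

**Proposition 3.2.** *Let $\mathcal M$ be hard. After possibly replacing every pattern by its mirror image, there are a pattern $L$ and a gap at which both $\beta$ and $\beta'$ have loops.*

This is proved in Section 4. Taking mirror images only reverses the direction of time, so it does not affect complexity.

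### A Hard Problem about Matrix Products

Put

$$H=\beta\,\beta'^{\,2}=\begin{bmatrix}1&-1\\-1&2\end{bmatrix},$$

and let $v(j,k)$ be the first row of $H^j\beta H^k\beta H^{-j-k}$.

**Lemma 3.3.** *Given $t\in\mathbb Z^2$ and a list of pairs $(j,k)$ of positive integers written in unary, it is NP-hard to decide whether $t$ is a nonnegative integer combination of the listed vectors $v(j,k)$. This remains true when a number $n$ is given such that the coefficients of any such combination sum to $n$.*

*Proof.* Let $\varphi=(1+\sqrt5)/2$. The matrix $H$ has eigenvectors $u=(1,-\varphi)^T$ and $u'=(\varphi,1)^T$, with eigenvalues $\varphi^2$ and $\varphi^{-2}$. Write

$$\beta u=a_1u+a_2u',\qquad \beta u'=a_3u+a_4u'.$$

No $a_i$ is zero. Otherwise $\beta$ would carry an eigenline of $H$ to an eigenline. Conjugation of $\mathbb Q(\sqrt5)$ exchanges the two lines and commutes with $\beta$, so $\beta$ would permute them. Having order three, it would fix both. But $\beta$ has no real eigenvalue.

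With $\rho=\varphi^{-4}$, direct multiplication gives

$$v(j,k)\,u=\kappa_0+\kappa_1\rho^j+\kappa_2\rho^k+\kappa_3\rho^{j+k}, \qquad\qquad (3.2)$$

where $\kappa_0=a_1^2$, $\kappa_1=\varphi a_1a_2$, $\kappa_2=a_2a_3$ and $\kappa_3=\varphi a_2a_4$. These constants are nonzero. Let $\kappa=\max|\kappa_i|/\min|\kappa_i|$.

We reduce from Numerical Matching with Target Sums, which is strongly NP-complete [6, Problem SP17]. Its input consists of positive integers $p_i,q_i,r_i$ for $i=1,\dots,n$. It asks whether the $p$'s and $q$'s can be paired so that the sums are the $r$'s.

Let $N$ bound these numbers. Add $2N$ to each $p_i$, $4N$ to each $q_i$, and $6N$ to each $r_i$. Then multiply all numbers by the least integer $h$ with $\rho^h<1/(20\kappa n)$. The answer is unchanged. There are now three disjoint ranges: one contains the $p$'s, one the $q$'s, and one the $r$'s and all sums $p_i+q_{i'}$.

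List all pairs $(p_i,q_{i'})$. The map $t\mapsto tu$ is a bijection from $\mathbb Q^2$ to $\mathbb Q(\sqrt5)$, so we may define $t$ by

$$tu=n\kappa_0+\kappa_1\sum_i\rho^{p_i}+\kappa_2\sum_i\rho^{q_i}+\kappa_3\sum_i\rho^{r_i}. \qquad\qquad (3.3)$$

It can be computed exactly in polynomial time. By (3.2), a solution of the matching problem expresses $t$ as a sum of $n$ listed vectors. In particular, if $t$ is not integral we may output a fixed negative instance.

Conversely, suppose that $t$ is a sum of $n'$ listed vectors, with repetitions allowed. Each number (3.2) differs from $\kappa_0$ by a relative error less than $1/(6n)$. The same holds for (3.3) and $n\kappa_0$. Hence $n'=n$, and the constant terms cancel.

Collect the remaining terms by exponent. Since the three ranges are disjoint, each power $\rho^e$ has a coefficient $z_e\kappa_i$ with $z_e$ an integer, and $\sum_e|z_e|\le 6n$. All exponents are multiples of $h$, and $6n\kappa\rho^h<1$. A nonzero term of least exponent would therefore exceed all the others together. So every $z_e$ is zero.

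Thus the first members of the chosen pairs are the $p$'s, their second members are the $q$'s, and their sums are the $r$'s, all counted with multiplicity. This solves the matching problem. ∎

### The Reduction

We use large demands to make the sign restrictions on the named shifts irrelevant, as in Gomory's group relaxation [7].

*Proof of Theorem 2.1.* By Proposition 2.2 we may assume that $\mathcal M$ is hard. Take the loops of Proposition 3.2 and an instance from Lemma 3.3.

*Step 1.* Build a run from these loops. Regard the two current values as the rows of a matrix, which is initially the identity. For each listed pair $(j,k)$, use $O(j+k)$ loops to change this matrix to $H^j\beta H^k\beta H^{-j-k}$. Record the period of the rear marker, whose value is $v(j,k)$. Then use $O(j+k)$ loops to restore the identity. By inserting copies of $\beta^3$, keep the recorded periods more than $\ell$ apart. Let $I\subseteq R$ be the set of recorded periods.

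*Step 2.* Translate the run, and choose $m$ of polynomial size, so that all named shifts lie in $\{0,\dots,m-1\}$. Let $z^0\in\mathbb Z^R$ have the coordinates of $-t$ at the two initial periods and zero elsewhere. Put $K=2^{|R|}(n+\|t\|_1)$. Set $d_i=0$ for $i\notin R$, and

$$d_i=z^0_i+K\cdot(\text{number of named shifts containing } i)\qquad (i\in R).$$

Every period of $R$ lies in a named shift, so $d\ge0$.

*Step 3.* Give each named shift $C$ the cost $|C\cap(R\setminus I)|$. Give every other shift $C$ the cost $|C\cap(R\setminus I)|+1$. A named shift contains at least two periods of $R$ and at most one of $I$. Hence all costs lie in $\{1,\dots,w+1\}$.

The cost of a schedule equals the total staffing of the periods in $R\setminus I$, plus the number of persons on unnamed shifts. So every feasible schedule costs at least $\sum_{i\in R\setminus I}d_i$. Equality holds exactly when only named shifts are used and no period of $R\setminus I$ is overstaffed. Such a schedule is a nonnegative integer solution of

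$$\sum_{C\text{ named}}(x_C-K)\,\mathbf 1_{C\cap R}=z^0+s, \qquad\qquad (3.4)$$

where the surplus $s$ is supported on $I$.

By Lemma 3.1, equation (3.4) implies that $\sum_{i\in I}s_ig_i=t$. Conversely, suppose that a nonnegative integer vector $s$ on $I$ satisfies this equation. Then $\|s\|_1=n$, and Lemma 3.1 gives an integer solution of (3.4) with $|x_C-K|\le K$. This solution is nonnegative.

The lower bound is therefore attained if and only if the instance of Lemma 3.3 is positive. ∎

## 4. Constructing the Loops

We now prove Proposition 3.2. In this section, products of maps are written **in order of application, from left to right**. Put

$$\alpha(x,y)=(y,-x),\qquad \sigma(x,y)=(x,-y).$$

### Ordinary and Special Moves

An *ordinary move* takes the rear marker from $p$ to $p+\ell$ and names $p+L$. It changes the gap from $\theta$ to $\ell-\theta$. It acts as $\beta$ if $\theta\in L$, and as $\alpha$ otherwise. From a settled position it is legal and leads to a settled position.

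**Lemma 4.1.** *From a settled position $(p,q)$ with values $(x,y)$, each of the following special moves is legal. Two ordinary moves may then be made, and they lead to a settled position.*

*a) Move $p$ to $p'>q$, naming any shift that contains $p$ and $p'$. The values become $(y,-x-\varepsilon y)$.*

*b) Move $p$ to $p'<q$, where $p'\notin q-\ell+L$, naming a shift that begins at $p$ and contains $p'$. The values become $(-x-\varepsilon y,y)$.*

*c) If $q-p\notin L$, move $q$ to $q'<p+\ell$, naming a shift that contains $q$ and ends at $q'$. The values become $(x,-y-\varepsilon x)$.*

*Proof.* In each case the named shift has span at most $\ell$ and lies above $q-\ell$, so (R1) holds. The new period exceeds $p$ and is not in $q-\ell+L$, so (R2) holds.

Let $(\bar p,\bar q)$ be the resulting position. All shifts named so far lie below $\bar p+\ell$. All vacated periods lie below $\bar p$, except for $q$ in c); there $q<\bar q$ and $q\notin\bar p+L$. Hence the ordinary moves naming $\bar p+L$ and $\bar q+L$ are legal. After them every vacated period is at most $\bar q$, and every named shift other than $\bar q+L$ lies in $(-\infty,\bar p+\ell]$. ∎

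Every special move below is followed by these two ordinary moves, which together preserve the gap.

Call a gap $\theta$ *neutral* if neither $\theta$ nor $\ell-\theta$ is in $L$. There a pair of ordinary moves acts as $\alpha^2=-1$. Call $\theta$ *full* if both are in $L$. There a pair acts as $\beta^2$, so every power of $\beta$ has a loop.

We may ignore an overall sign, because $(\pm\beta)^4=\beta$ and $(\pm\beta')^4=\beta'$. Moreover, $\alpha\beta\alpha=-\beta'$ and $\sigma\beta^2\sigma=\beta'$. This gives the following test.

**Observation 4.2.** *It suffices to find, at one gap and up to sign, a loop for $\beta$ and a loop for one of $\alpha$, $\alpha\beta\alpha$ and $\sigma$. Powers of $\beta$ at either end of the second loop may be disregarded.*

A hard menu either contains a pattern that is not a progression, or contains two progressions with different steps, one having at least three elements and the other at least two.

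### A Pattern That Is Not a Progression

Let $L$ be such a pattern. Let $\gamma$ be the difference between its two largest elements. By taking mirror images, we may assume that its least positive element is at least $\gamma$.

**Lemma 4.3.** *Proposition 3.2 holds if $\gamma\in L$.*

*Proof.* The gap $\gamma$ is full. There is an $s\in L$ with $s>\gamma$ and $s-\gamma\notin L$, since otherwise $L$ would be a progression with step $\gamma$. Put $\theta=s-\gamma$.

From gap $\gamma$, advance the rear marker by $s$, naming $p+L$. This move of type a) acts as $\beta$ and gives gap $\theta$. The two ordinary moves act as $\alpha\mu$, where $\mu$ is $\alpha$ or $\beta$. Advance the rear marker by $s$ again. This acts as $\alpha$ and restores gap $\gamma$.

Apart from powers of $\beta$ at its ends, the loop acts as $\alpha\mu\alpha$. This is $-\alpha$ or $\alpha\beta\alpha$. ∎

**Lemma 4.4.** *Proposition 3.2 holds if $\gamma\notin L$.*

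*Proof.* Now every positive element of $L$ exceeds $\gamma$. Call the markers $A$ and $B$. In this proof $(x,y)$ lists their values in that order. The *phase* is the position of $B$ minus that of $A$, reduced modulo $\ell$ to $\{1,\dots,\ell-1\}$. When $A$ is the rear marker, the phase is the gap and the order of the values is the usual one.

Put $a(x,y)=(-x-y,y)$ and $b(x,y)=(x,-x-y)$. Up to sign, at phase $\theta$:

- an ordinary move of $A$ acts as $a$ if $\theta\in L$, and as $\sigma$ otherwise;
- an ordinary move of $B$ acts as $b$ if $\ell-\theta\in L$, and as $\sigma$ otherwise.

Direct calculation gives

$$ab=\beta^2,\qquad \sigma b=-\alpha\beta,\qquad b\sigma b=-\beta^2\sigma\beta. \qquad\qquad (4.1)$$

A *short move* advances the rear marker by $\ell-\gamma$, naming $p+L$. It is available whenever the gap is not $\ell-\gamma$. If the gap is smaller, the move has type a). If the gap is larger, it has type b), because the new period minus $q-\ell$ lies strictly between $\ell-\gamma$ and $\ell$. It changes the values just as an ordinary move would. A short move of $A$ raises the phase by $\gamma$ modulo $\ell$, and one of $B$ lowers it by $\gamma$.

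Consider the phases $\gamma,2\gamma,\dots$ modulo $\ell$, up to the first occurrence of $\ell-\gamma$. None is zero. Let $\theta_1$ be the first that lies in $L$. Let $\theta_0$ be the last one before it with $\ell-\theta_0\in L$. Both exist, since $\gamma\notin L$ and $\ell-\gamma\in L$. The phases strictly between them in the sequence are neutral. Also $\theta_0\notin L$, $\theta_0+\gamma<\ell$ and $\theta_1>\gamma$.

Let $E_0$ denote a settled position with phase $\theta_0$ and $A$ in the rear. Let $E_1$ denote one with phase $\theta_1$ and $B$ in the rear. Write $b_1\in\{b,\sigma\}$ for the action of a move of $B$ at phase $\theta_1$.

Travel from $E_0$ to $E_1$ by short moves of $A$, and return by short moves of $B$. At an intermediate phase, make one extra ordinary move if the wrong marker is in the rear. The inequalities above show that the first and last short moves of each trip have type a). Including their final pairs of ordinary moves, the trips act as

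$$E_0\to E_1:\ \ \sigma^e\,b_1\,a,\qquad\qquad E_1\to E_0:\ \ b_1\,\sigma^f\,b, \qquad\qquad (4.2)$$

for some $e,f\in\{0,1\}$. If there is no intermediate phase, then $e=f=1$.

If there is an intermediate phase, we can still arrange that $e=1$. The route just described reaches phase $\theta_0+\gamma$, with $A$ in the rear, after four moves that each act as $\sigma$. Alternatively, advance $B$ by $\gamma$ in a move of type c), naming the translate of $L$ that ends at its new period. Here $\varepsilon=0$, because the new phase is neutral. This route reaches the same phase, with $A$ in the rear, after three moves that each act as $\sigma$. So either parity is available.

If $b_1=\sigma$, then $\ell-\theta_1\notin L$. The same alternative, with the markers exchanged, is then available on leaving $E_1$. In that case we can also arrange that $f=1$.

Suppose first that $b_1=\sigma$. With $e=f=1$, the round trip from $E_0$ acts as $ab=\beta^2$. A pair of ordinary moves at $E_0$ acts as $\sigma b=-\alpha\beta$. Observation 4.2 applies at gap $\theta_0$.

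Suppose instead that $b_1=b$, so that $\theta_1$ is full. Start at phase $\theta_1$ with $A$ in the rear. Make one ordinary move to reach $E_1$, make the round trip with $e=1$, and make one more ordinary move. By (4.2), this loop acts as

$$(ab)\,\sigma^f b\,\sigma b\,(ab).$$

By (4.1), apart from a sign and powers of $\beta$ at the ends, this is $\alpha\beta\alpha$ if $f=1$ and $\sigma$ if $f=0$. Observation 4.2 applies at gap $\theta_1$. ∎

### Two Progressions

Now take two progressions with different steps, one with at least three elements and the other with at least two. Let $L$ be the one of greater span; in a tie, choose one with at least three elements. Call the other $P$, and let its step be $h$.

**Lemma 4.5.** *Proposition 3.2 holds if $|L|\ge3$.*

*Proof.* Let $g\ne h$ be the step of $L$. Gaps divisible by $g$ are full, and all other gaps are neutral.

We first show that $\sigma$ has a loop, up to sign, at every neutral gap. The markers are in different residue classes modulo $g$, so no translate of $L$ contains both. Let the marker that starts in the rear advance once by $g$ and once by $\ell-g$, each time from the rear and naming $p+L$. These moves have type a) or b). Make all other moves ordinary. When the original order and gap are restored, this marker has moved once more than the other. Every move negates only the value of the moving marker, so the result is $\pm\sigma$.

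We now construct the second loop of Observation 4.2 at gap $g$.

Suppose that $h>g$. Advancing the rear marker by $h$, naming $p+P$, changes the gap from $g$ to $h-g$. The same move changes it back. Both moves have type a) and act as $\alpha$, since $P$ has no element strictly between $0$ and $h$. If $h-g$ is full, we obtain $\alpha\beta\alpha$. If it is neutral, we obtain $\alpha\sigma\alpha=\pm\sigma$.

Suppose that $h<g$. Advance the rear marker by $h$, naming $p+P$. This has type b) and gives the neutral gap $g-h$. Apply $\sigma$. Then advance the front marker by $h$ in a move of type c), naming the translate of $P$ that ends at its new period. The gap is again $g$.

A progression is its own mirror image, so both special moves have the same $\varepsilon$, which is $1$ exactly when $g\in P$. If $\varepsilon=0$, the result is $\pm\sigma$. If $\varepsilon=1$, it is $(x,y)\mapsto\pm(x+y,-x-2y)$, which is $\pm\beta\sigma\beta$. ∎

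**Lemma 4.6.** *Proposition 3.2 holds if $|L|=2$.*

*Proof.* Here $L=\{0,\ell\}$, the pattern $P$ contains $0,h,2h$, and $2h<\ell$. Every gap is neutral, and the condition on $q-\ell+L$ in b) always holds.

At gap $h$, advancing the rear marker by $2h$ and naming $p+P$ gives a loop for $\pm\beta$.

For the second loop, do the following twice: make one ordinary move, and then advance the rear marker by $h$, naming $p+P$. Let $\varepsilon=1$ if $\ell-h\in P$, and $\varepsilon=0$ otherwise. The successive gaps are $\ell-h$, $\ell-2h$, $2h$ and $h$. Up to sign, the successive values are

$$(y,-x),\qquad(\varepsilon x-y,\,-x),\qquad(-x,\,y-\varepsilon x),\qquad(x-y+\varepsilon x,\;y-\varepsilon x).$$

A further application of $\beta$ gives $(y-\varepsilon x,-x)$. This is $\alpha$ if $\varepsilon=0$, and $-\alpha\beta\alpha$ if $\varepsilon=1$. ∎

Lemmas 4.3–4.6 cover every hard menu. This proves Proposition 3.2 and completes the proof of Theorem 2.1.

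## 5. Applications

### A. Shifts with a Break

Suppose that each person works $a$ periods, rests $b$ periods, and works $c$ more, where $a,b,c$ are fixed positive integers. The pattern is a progression only when $a=c=1$. In every other case the staffing problem is NP-hard. This includes (1.1), and also the working day of four hours, a one-hour meal break, and four more hours.

### B. Overtime and Mixed Menus

A fixed menu of uninterrupted shifts satisfies i), so part-time shifts and bounded overtime may be offered together. Two patterns that are separately easy may nevertheless be hard in combination. For example, a menu is hard if it contains both the split shift $\{0,2\}$ and an uninterrupted shift of at least three periods.

### C. Staffing Limits and Penalties

One may add upper bounds on the staffing of each period and on the use of each shift. Alternatively, one may replace the demand constraints by linear penalties for understaffing and overstaffing, as in [2,4]. We take the penalties to be nonnegative and allow them to vary with the period.

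**Corollary 5.1.** *For a fixed menu satisfying i) or ii), both variants can be solved in polynomial time. For a hard menu, it is NP-complete to decide whether the first variant is feasible, and whether the second has a schedule of cost zero.*

*Proof.* Bounds and signed unit columns do not affect either argument in Proposition 2.2. For hardness, use the run and the demands of Section 3.

In the first variant, give unnamed shifts the upper bound zero, and give each period $i\in R\setminus I$ the upper bound $d_i$. In the second, charge one unit for each person on an unnamed shift, for each unit of understaffing, and for each unit of overstaffing in $R\setminus I$. Charge nothing else. In both cases the question is whether (3.4) has a nonnegative integer solution. ∎

Thus, for a hard menu, neither variant can be approximated within any factor in polynomial time unless P = NP. This contrasts with Proposition 2.3 for the covering problem (2.1).

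## REFERENCES

[1] Bader, J., R. Hildebrand, R. Weismantel, and R. Zenklusen, "Mixed Integer Reformulations of Integer Programs and the Affine TU-dimension of a Matrix," arXiv:1508.02940.

[2] Baker, K. R., "Workforce Allocation in Cyclical Scheduling Problems: A Survey," *Operational Research Quarterly*, Vol. 27 (1976), pp. 155–167.

[3] Bartholdi, J. J., III, "A Guaranteed-Accuracy Round-off Algorithm for Cyclic Scheduling and Set Covering," *Operations Research*, Vol. 29 (1981), pp. 501–510.

[4] Bartholdi, J. J., III, J. B. Orlin, and H. D. Ratliff, "Circular Ones and Cyclic Staffing," Technical Report No. 31, Department of Operations Research, Stanford University (1977).

[5] Ganian, R., and S. Ordyniak, "The Complexity Landscape of Decompositional Parameters for ILP," *Artificial Intelligence*, Vol. 257 (2018), pp. 61–71.

[6] Garey, M. R., and D. S. Johnson, *Computers and Intractability*, W. H. Freeman, San Francisco (1979).

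[7] Gomory, R. E., "On the Relation between Integer and Noninteger Solutions to Linear Programs," *Proceedings of the National Academy of Sciences*, Vol. 53 (1965), pp. 260–265.

[8] Hochbaum, D. S., and A. Levin, "Cyclical Scheduling and Multi-shift Scheduling: Complexity and Approximation Algorithms," *Discrete Optimization*, Vol. 3 (2006), pp. 327–340.

[9] Lenstra, H. W., Jr., "Integer Programming with a Fixed Number of Variables," *Mathematics of Operations Research*, Vol. 8 (1983), pp. 538–548.

[10] Schaefer, T. J., "The Complexity of Satisfiability Problems," *Proceedings of the Tenth ACM Symposium on Theory of Computing* (1978), pp. 216–226.

[11] Schrijver, A., *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin (2003).

[12] Veinott, A. F., Jr., and H. M. Wagner, "Optimal Capacity Scheduling, I and II," *Operations Research*, Vol. 10 (1962), pp. 518–546.
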